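\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{result}{Result}
\newtheorem{definition}{Definition}
\newtheorem{conjecture}{Conjecture}
\newtheorem{example}{Example}

\newcommand{\C}{\mathcal{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\DT}{D_{\mathrm{T}}}
\newcommand{\DO}{D_{\mathrm{O}}}
\newcommand{\DW}{D_{\mathrm{W}}}
\newcommand{\tp}{\mathrm{top}}

\begin{document}

\title{Metric Distortion of Ordinal-Margin Rules:\\ Lower Bounds and a Threshold at Three Quarters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Copeland, Ranked Pairs and the Schulze rule compare pairwise majorities with one another, but never use their numerical sizes. We ask what this restriction costs in the metric distortion framework. We prove that every deterministic rule that sees only the order of the majority margins has worst-case distortion at least $4$, and that every randomized one has worst-case distortion at least $3+\frac1{16}$. Rules that see the sizes of the margins are known to achieve $3.83$ and $3$ respectively, so the loss is strict in both cases. We then determine exactly when the order of the margins is of any use to a deterministic rule. Suppose that no pairwise contest is won by more than a fraction $P>\frac12$ of the agents. If $P\le\frac34$, the optimal distortion and the optimal fairness ratio of deterministic rules that see only this order are both exactly $1+4P$. Both are attained by Copeland, which uses only the winner of each contest. For every $P>\frac34$, a simple polynomial-time rule that uses the order has strictly smaller worst-case distortion than every deterministic unweighted tournament rule. The exact optimum for $P>\frac34$ remains open.
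\end{abstract}

\section{Introduction}

A social choice rule turns the rankings submitted by a group of agents into one collective decision. In the metric distortion framework \cite{abeps}, agents and alternatives are points of a hidden metric space, and each agent ranks the alternatives by their distance from her. A rule is judged by its \emph{distortion}: the worst-case ratio between the total cost of its choice and that of the best alternative.

Many classical rules look only at the contests between pairs of alternatives. Copeland uses just the winner of each contest, and has distortion $5$ \cite{abeps}. Ranked Pairs and the Schulze rule also take the margins into account, yet Goel, Krishnaswamy and Munagala \cite{gkm} showed that they do no better. This led them to conjecture that no deterministic weighted-tournament rule beats $5$. Munagala and Wang \cite{mw} disproved the conjecture, and the best published bound for such rules is now $1+2\sqrt2<3.83$ \cite{crtw,lw}.

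The rules that refuted the conjecture differ in kind from those that suggested it. They test whether a majority exceeds a constant such as $0.618$, or whether one vote count is within a factor $\sqrt2$ of another. Ranked Pairs and Schulze only ever ask which of two majorities is larger. This property is called \emph{ordinal margin invariance} \cite{hp,holliday}. It is shared by Minimax, Split Cycle, Stable Voting, Weighted Covering and all unweighted tournament rules, and it is preserved when one such rule is used to shortlist alternatives or break ties for another. We call rules with this property \emph{ordinal-margin rules}.

Two questions arise. Could a well-designed ordinal-margin rule match the rules that use the numbers? And in which elections is the order of the margins more useful than their signs alone? We show that the answer to the first question is no, with or without randomization. For deterministic rules, the second has a sharp answer: the order improves the worst-case guarantee if and only if contests can be won by more than three quarters of the agents.

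\paragraph{Warm-up example of what the order hides}
Consider two agents with preferences $z\succ c\succ y$ and $y\succ z\succ c$. Then $z$ beats $c$ unanimously, and the other two contests are tied. Let the costs for $(z,c,y)$ be $(0,2,2)$ for the first agent and $(1,3,1)$ for the second. These costs come from a metric, and $c$ is $5$ times as costly as $z$.

Now add a copy of the first agent, and an agent with preference $y\succ c\succ z$ and costs $(1,1,1)$. Three quarters of the agents prefer $z$ to $c$, and the cost ratio is $4$. The other two contests are still tied, so an ordinal-margin rule cannot tell the two instances apart. Our lower bound hides a majority of this kind at an unknown place along a chain.

\subsection{Our contributions}

Call an instance \emph{$P$-bounded} if no alternative is preferred to another by more than a fraction $P$ of the agents. Throughout, $\frac12<P\le1$, and $P=1$ is no restriction. Write $\DT(P)$, $\DO(P)$ and $\DW(P)$ for the infimum of the worst-case distortion on $P$-bounded instances over deterministic tournament, ordinal-margin and weighted-tournament rules respectively. The numbers of agents and alternatives are arbitrary, and the rule may depend on $P$.

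\paragraph{Lower bounds on distortion}
As far as we know, the best published lower bounds for ordinal-margin rules are those that hold for all weighted-tournament rules: $3.1828$ in the deterministic case \cite{lw} and $3$ in the randomized case \cite{gkm}. We raise each of them above the corresponding \emph{upper} bound for weighted-tournament rules.

\begin{result}[Theorem \ref{thm:det}]
For $\frac12<P\le\frac34$, every deterministic ordinal-margin rule has worst-case distortion at least $1+4P$ on $P$-bounded instances. In particular, its worst-case distortion over all instances is at least $4$.
\end{result}

\begin{result}[Theorem \ref{thm:rand}]
Every randomized ordinal-margin rule has worst-case distortion at least $3+\frac1{16}$, even on $\frac34$-bounded instances.
\end{result}

\paragraph{Upper bounds and the threshold}
Copeland matches the first lower bound, and does so for the sum of the $k$ largest costs, for all $k$ at once.

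\begin{result}[Theorem \ref{thm:copeland}]
On $P$-bounded instances, Copeland has fairness ratio at most $1+4P$.
\end{result}

So the view behind the conjecture of \cite{gkm}, that margins do not help to beat Copeland, is correct for deterministic ordinal-margin rules as long as $P\le\frac34$. It fails as soon as $P$ passes $\frac34$.

\begin{result}[Theorem \ref{thm:sweep}]
There is a deterministic polynomial-time ordinal-margin rule, not depending on $P$, whose distortion on $P$-bounded instances is at most $4+\min\{\frac12,\ln(4P-2)\}$ for every $P\ge\frac34$. This is less than $1+4P$ whenever $P>\frac34$.
\end{result}

Together with two short extensions of known arguments, these results order the three classes for every $P$ (Corollary \ref{cor:main}):
\begin{align*}
\DW(P)<\DO(P)=\DT(P)=1+4P &\qquad\text{for } \tfrac12<P\le\tfrac34,\\
\DW(P)<4\le\DO(P)<\DT(P)=1+4P &\qquad\text{for } \tfrac34<P\le1.
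\end{align*}

\paragraph{Conjectures and open problems}
We do not determine $\DO(P)$ for $P>\frac34$. Our bounds place it between $4$ and $\frac92$, and we conjecture that it equals $4$ (Conjecture \ref{conj:four}). We also do not determine the optimum for randomized ordinal-margin rules.

\subsection{Related Literature}

Metric distortion was introduced by Anshelevich et al.\ \cite{abeps}. With access to full rankings, the optimal deterministic distortion is $3$ \cite{ghs}. For deterministic weighted-tournament rules, the upper bound fell from $5$ to $2+\sqrt5$ \cite{mw}, then to $3.9312$ \cite{crtw}, and then to $1+2\sqrt2$ \cite{lw}. For randomized rules, the optimum is $3$ given the weighted tournament \cite{gkm,crww}, and $4$ given the unweighted one \cite{fl}. The fairness ratio was defined in \cite{gkm}, where Copeland's was shown to be at most $5$. It never exceeds the distortion by more than $2$ \cite{ghk}.

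The class of rules that we study comes from axiomatic voting theory. Holliday and Pacuit \cite{hp} call such rules qualitative-margin based. Holliday \cite{holliday} shows that none of them satisfies positive involvement, resolvability and the Condorcet winner and loser criteria together. Our lower bounds give a quantitative cost of the same invariance.

Several of our tools are borrowed. The first instance in our lower bound is a minor variant of the coupled cyclic permutations of \cite{gkm}, in the form used by Kempe \cite{kempe} to show that Ranked Pairs and Schulze have distortion $\Theta(\sqrt m)$ with $m$ alternatives. The other instances use McGarvey's pairs of nearly opposite rankings \cite{mcgarvey}, with a metric of the $(0,1,2,3)$ type of \cite{cr}. Hiding the optimum among many tied alternatives is the idea behind the randomized lower bound of \cite{gkm}. Our upper bounds are analysed in the integral form of the biased metric framework \cite{cr,crww,crtw}. The relation used by our rule is a relative of covering \cite{miller} and of blanketing \cite{crtw}. The new ingredients are a family of instances that share one order of margins, and a sweep through that order which takes the place of numerical thresholds.

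\section{Preliminaries}

\subsection{Social Choice Rules}

There is a set $\V$ of $N$ agents and a finite set $\C$ of alternatives. An \emph{instance} $\sigma$ assigns a strict ranking $\succ_v$ of $\C$ to each agent $v$. We write $a\succeq_v b$ if $a\succ_v b$ or $a=b$. A deterministic rule maps each instance to an alternative, and a randomized rule maps it to a distribution over alternatives.

A distribution over rankings with rational probabilities defines an instance. We may therefore form rational mixtures of instances, such as $(1-\epsilon)\sigma+\epsilon\sigma'$.

The \emph{weight} $w(a,b)$ is the fraction of agents with $a\succeq_v b$, and the \emph{length} is $q(a,b)=1-w(a,b)$. A short edge from $a$ to $b$ is thus a large majority for $a$ over $b$. We have $q(a,a)=0$, and $q(a,b)=w(b,a)$ for $a\ne b$. Since rankings are transitive,
\begin{equation}\label{eq:triangle}
q(a,c)\le q(a,b)+q(b,c).
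\end{equation}
An instance is $P$-bounded if $w(a,b)\le P$ for all $a\ne b$.

All ties below are broken by a fixed order on $\C$. \textbf{Copeland} orients every pair according to the majority and returns an alternative $u$ of maximum out-degree. Such a vertex reaches every other vertex in at most two steps \cite{miller}. Hence, for every $z\ne u$, there is an alternative $y\ne u$, possibly $y=z$, with
\begin{equation}\label{eq:king}
w(u,y)\ge\tfrac12\qquad\text{and}\qquad w(y,z)\ge\tfrac12 .
\end{equation}

\subsection{Tournament, ordinal-margin and weighted-tournament rules}

An \emph{edge} is an ordered pair of distinct alternatives. A \emph{weighted-tournament rule} depends only on the weights of the edges. A \emph{tournament rule} depends only on whether each weight is above, at or below $\frac12$.

\begin{definition}
Two instances on $\C$, with weights $w$ and $w'$, are \emph{equivalent} if $w(e)>w(f)\iff w'(e)>w'(f)$ for all edges $e,f$. An \emph{ordinal-margin rule} gives the same output on equivalent instances.
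\end{definition}

Comparing an edge with its reverse reveals the majority. So every tournament rule is an ordinal-margin rule, and $\DW(P)\le\DO(P)\le\DT(P)$.

\subsection{Metric costs, distortion and fairness}

Costs are given by a metric $d$ on $\V\cup\C$, in which distinct points may be at distance zero. It is \emph{consistent} with $\sigma$ if $a\succ_v b$ implies $d(v,a)\le d(v,b)$. To construct metrics we use the quadrilateral criterion of \cite[Lemma 1]{gkm}: a nonnegative function $d$ on $\V\times\C$ extends to a metric if
\begin{equation}\label{eq:quad}
|d(v,a)-d(v,b)|\le d(v',a)+d(v',b)\qquad\text{for all } v,v'\in\V \text{ and } a\ne b .
\end{equation}

Let $\phi_k(a)$ be the sum of the $k$ largest costs $d(v,a)$, and let $\phi=\phi_N$. The \emph{distortion} of a rule on $\sigma$ is the supremum, over consistent metrics, of the (expected) value of $\phi$ at its output divided by $\min_a\phi(a)$. The \emph{fairness ratio} is defined in the same way with $\phi_k$, taking the maximum over $k$ as well. It is at least the distortion.

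\section{Lower bounds on distortion}\label{sec:lower}

We will build equivalent instances such that every alternative is a poor choice in one of them. The next lemma lets us work with instances whose orders are merely compatible.

\begin{lemma}\label{lem:mix}
Let $\sigma_0,\dots,\sigma_K$ be $P$-bounded instances on $\C$, with consistent metrics $d_0,\dots,d_K$. Suppose that the edges can be listed so that, in every $\sigma_i$, the weights are non-increasing along the list. Then there are equivalent $P$-bounded instances $\sigma_0',\dots,\sigma_K'$, with consistent metrics under which the average cost of each alternative in $\sigma_i'$ is arbitrarily close to its average cost under $d_i$.
\end{lemma}

\begin{proof}
Let $\bar\sigma$ be the uniform mixture of the $\sigma_i$, and put $\sigma_i'=(1-\epsilon)\sigma_i+\epsilon\bar\sigma$ for a small rational $\epsilon>0$. Each $\sigma_i'$ is a mixture of all the $\sigma_j$ with positive coefficients. It is therefore $P$-bounded, and its weights are non-increasing along the list. Two edges have equal weight in $\sigma_i'$ if and only if they have equal weight in every $\sigma_j$. This condition does not depend on $i$, so the $\sigma_i'$ are equivalent.

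Keep the costs $d_i$ for the agents that come from $\sigma_i$. Give the added agents cost $\Lambda$ for every alternative, where $\Lambda$ is the largest cost under $d_i$. These costs are consistent and satisfy \eqref{eq:quad}. Each average cost changes by at most $\epsilon\Lambda$.
\end{proof}

The instances $\sigma_i'$ can be given a common number of agents. Our lower bounds therefore hold even for rules that also know $N$.

\subsection{Deterministic ordinal-margin rules}

Fix integers $n\ge2$ and $L\ge1$, and put $K=nL$. The alternatives are $a_0,\dots,a_K$. We call $e_j=(a_j,a_{j-1})$, for $1\le j\le K$, the \emph{chain edges}. One instance will make $a_K$ a poor choice. For each $i\ge1$, another will make $a_{i-1}$ much worse than $a_i$.

\subsubsection{An instance against the head of the chain}

The instance $\tau$, adapted from \cite{gkm,kempe}, has agents $v_0,\dots,v_{n-1}$ and $v_*$. Let $b_i(j)=\lfloor (j+i)/n\rfloor$, which lies between $0$ and $L$. Agent $v_i$ ranks the alternatives $a_j$ by increasing $b_i(j)$, and those with the same value by decreasing $j$. Agent $v_*$ has the ranking $a_K\succ\dots\succ a_0$. The costs are
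\[
d(v_i,a_j)=1+2b_i(j),\qquad d(v_*,a_j)=L .
\]

\begin{example}\label{ex:ten}
For $n=L=3$, writing $j$ for $a_j$, the rankings and costs are
\begin{align*}
v_0:&\quad \underbrace{2\succ1\succ0}_{1}\succ\underbrace{5\succ4\succ3}_{3}\succ\underbrace{8\succ7\succ6}_{5}\succ\underbrace{9}_{7}\\
v_1:&\quad \underbrace{1\succ0}_{1}\succ\underbrace{4\succ3\succ2}_{3}\succ\underbrace{7\succ6\succ5}_{5}\succ\underbrace{9\succ8}_{7}\\
v_2:&\quad \underbrace{0}_{1}\succ\underbrace{3\succ2\succ1}_{3}\succ\underbrace{6\succ5\succ4}_{5}\succ\underbrace{9\succ8\succ7}_{7}\\
v_*:&\quad \underbrace{9\succ8\succ\dots\succ1\succ0}_{3}.
\end{align*}
This instance is $\frac34$-bounded, and $\phi(a_j)/\phi(a_0)=1+j/3$.
\end{example}

\begin{lemma}\label{lem:head}
These costs extend to a metric consistent with $\tau$, and $\phi(a_j)=n+L+2j$. Every chain edge has weight $n/(n+1)$, and no edge has larger weight.
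\end{lemma}

\begin{proof}
Consistency is immediate. The costs of any one agent differ by at most $2L$, which gives \eqref{eq:quad} for $v'=v_*$. The case $v=v_*$ is trivial. For $v=v_i$ and $v'=v_h$, it follows from
\[
b_i(j)-b_i(k)\le b_i(j)\le 1+b_h(j)+b_h(k).
\]
The formula for $\phi$ follows from $\sum_{i=0}^{n-1}\lfloor(j+i)/n\rfloor=j$.

For $j\ge1$, exactly one agent prefers $a_{j-1}$ to $a_j$, namely the $v_i$ for which $n$ divides $j+i$. She prefers every $a_k$ with $k<j$ to $a_j$, and $v_*$ does the opposite. So no edge is unanimous, and every weight is at most $n/(n+1)$.
\end{proof}

\subsubsection{Instances against the rest of the chain}

The metric from the warm-up example works in general.

\begin{lemma}\label{lem:half}
If half of the agents rank $z$ first, then there is a consistent metric with $\phi(z)=N/2$ and $\phi(a)/\phi(z)=1+4w(z,a)$ for all $a\ne z$.
\end{lemma}

\begin{proof}
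Give these agents cost $0$ for $z$ and $2$ for everything else. Give each other agent cost $3$ for the alternatives that she ranks below $z$, and $1$ for the rest. The left side of \eqref{eq:quad} is at most $2$, and the right side is at least $2$. The average cost of $z$ is $\frac12$. That of $a\ne z$ is $1+\frac12+2\left(w(z,a)-\frac12\right)=\frac12+2w(z,a)$.
\end{proof}

We want to apply this with $z=a_i$, so nothing may beat $a_i$. To keep one order for all $i$, we make $e_i$ heavy together with all the chain edges below it. This is where the number $\frac34$ enters: if two consecutive edges have weight $p$ and their outer endpoints are tied, then \eqref{eq:triangle} forces $p\le\frac34$.

\begin{lemma}\label{lem:tail}
For every rational $p\in(\frac12,\frac34]$ and every $1\le i\le K$, there is an instance $\sigma_i$ in which half of the agents rank $a_i$ first, the edges $e_1,\dots,e_i$ have weight $p$, and all other contests are tied.
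\end{lemma}

\begin{proof}
Let $F\subseteq\{e_1,\dots,e_i\}$ be a set of disjoint edges. Split $\C$ into blocks: one block $a_j\succ a_{j-1}$ for each $e_j\in F$, and singletons for the remaining alternatives. Since $e_{i+1}\notin F$, the alternative $a_i$ comes first in its block. Let $\pi_F$ consist of two agents. The first lists the blocks in some order, starting with the block of $a_i$. The second lists the blocks in the reverse order, keeping the order inside each block. In $\pi_F$, the edges of $F$ have weight $1$, all other contests are tied, and the first agent ranks $a_i$ first.

Let $F_0$ and $F_1$ consist of the $e_j$ with $j\le i$ and $j$ even or odd, respectively. Take
\[
\sigma_i=(2p-1)\,\pi_{F_0}+(2p-1)\,\pi_{F_1}+(3-4p)\,\pi_{\emptyset}.
\]
Each of $e_1,\dots,e_i$ has weight $(2p-1)+\frac12(2-2p)=p$.
\end{proof}

\begin{theorem}\label{thm:det}
For $\frac12<P\le\frac34$, every deterministic ordinal-margin rule has worst-case distortion at least $1+4P$ on $P$-bounded instances. Consequently, $\DO(P)\ge4$ for all $P\ge\frac34$.
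\end{theorem}

\begin{proof}
Fix a rational $p\in(\frac12,P]$ and take $L=n$. Let $\tau^{\mathrm{rev}}$ be $\tau$ with every ranking reversed, and put $\sigma_0=p\,\tau+(1-p)\,\tau^{\mathrm{rev}}$. An edge of weight $w$ in $\tau$ has weight $1-p+(2p-1)w$ in $\sigma_0$. So $\sigma_0$ is $p$-bounded, and all chain edges have the maximum weight in it.

Give the agents of $\tau^{\mathrm{rev}}$ cost $L$ for every alternative, as we did for $v_*$. By Lemma \ref{lem:head},
\[
\frac{\phi(a_K)}{\phi(a_0)}=1+\frac{2pn^2/(n+1)}{2pn/(n+1)+(1-p)n}\;\longrightarrow\;1+\frac{2p}{1-p}\qquad(n\to\infty).
\]
The limit exceeds $1+4p$, because $p>\frac12$. Fix $n$ so that the ratio is at least $1+4p$.

For $1\le i\le K$, take $\sigma_i$ from Lemma \ref{lem:tail}, with the metric of Lemma \ref{lem:half} for $z=a_i$. In this metric, $\phi(a_{i-1})/\phi(a_i)=1+4p$.

Now list the edges as follows:
\begin{enumerate}
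\item the chain edges $e_1,e_2,\dots,e_K$;
\item the edges between non-consecutive alternatives, by non-increasing weight in $\sigma_0$;
\item the reverses of $e_K,e_{K-1},\dots,e_1$.
\end{enumerate}
The weights of $\sigma_0$ are non-increasing along this list. So are those of $\sigma_i$ for $i\ge1$, since they equal $p$ on the first $i$ edges, $1-p$ on the last $i$, and $\frac12$ in between.

Lemma \ref{lem:mix} gives equivalent $P$-bounded instances $\sigma_0',\dots,\sigma_K'$, and the rule returns the same alternative $a_j$ on all of them. If $j=K$, consider $\sigma_0'$. Otherwise, consider $\sigma_{j+1}'$. In either case the distortion is at least $1+4p$, up to an arbitrarily small error. Letting $p\to P$ completes the proof.
\end{proof}

For the bound $4$, ten alternatives suffice: use Example \ref{ex:ten} as $\sigma_0$, and $p=\frac34$ in the other instances.

For tournament rules, the bound continues past $\frac34$. The following is the three-cycle example of \cite{abeps}, diluted to be $P$-bounded.

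\begin{proposition}\label{prop:tournament}
For $\frac12<P\le1$, we have $\DT(P)\ge1+4P$.
\end{proposition}

\begin{proof}
Take a rational $p\in(\frac12,P)$. Give the rankings $z\succ c\succ y$, $y\succ z\succ c$ and $y\succ c\succ z$ the probabilities $\frac12$, $p-\frac12$ and $1-p$. Then $w(z,c)=p$, the other contests are tied, and Lemma \ref{lem:half} gives $\phi(c)/\phi(z)=1+4p$.

Add a small fraction of agents, split equally among the three cyclic shifts of $z\succ c\succ y$, with constant costs as in Lemma \ref{lem:mix}. The instance stays $P$-bounded, and its tournament is the cycle $z\to c\to y\to z$. Rotating the names does not change this tournament, so we may assume that the rule returns $c$. Let $p\to P$.
\end{proof}

\subsection{Randomized ordinal-margin rules}

Maximal Lotteries achieve distortion $3$ from the weighted tournament \cite{crww}. This cannot be done from the order alone.

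\begin{theorem}\label{thm:rand}
Every randomized ordinal-margin rule has worst-case distortion at least $3+\frac1{16}$ on $\frac34$-bounded instances.
\end{theorem}

\begin{proof}
Let $\sigma_0$ be Example \ref{ex:ten}, and take $\sigma_1,\dots,\sigma_9$ from Lemma \ref{lem:tail} with $p=\frac34$. Replace each $a_j$ by a set $A_j$ of $T$ copies, which are adjacent in every ranking.

In $\sigma_0$, replace each agent by two agents who order every $A_j$ in opposite ways. The copies inherit the costs of $a_j$. For $i\ge1$ and $z\in A_i$, obtain $\sigma_{i,z}$ from $\sigma_i$ as follows. In each pair $\pi_F$, the two agents order every $A_j$ in opposite ways, and the first agent puts $z$ at the top of $A_i$. Half of the agents then rank $z$ first, and we use the metric of Lemma \ref{lem:half}.

In all these instances, contests inside a set $A_j$ are tied, and the other weights are inherited. The list in the proof of Theorem \ref{thm:det} therefore still works, with the edges inside the sets $A_j$ placed in its second part. By Lemma \ref{lem:mix}, at the price of an arbitrarily small error, we may assume that the rule returns the same distribution on $\sigma_0$ and on all the $\sigma_{i,z}$.

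Let $\mu_j$ be the probability of $A_j$, and let $g=\max_{0\le j\le8}\mu_j$, attained at $j=i-1$. Choose $z\in A_i$ of probability at most $1/T$. In $\sigma_{i,z}$, the members of $A_{i-1}$ cost $4\phi(z)$, and all other alternatives except $z$ cost $3\phi(z)$. The distortion there is at least $3+g-2/T$. In $\sigma_0$ it is at least
\[
\sum_{j=0}^9\mu_j\Big(1+\frac j3\Big)=4-\sum_{j=0}^8\mu_j\,\frac{9-j}{3}\ge4-15g .
\]
Since $\max\{3+g,\,4-15g\}\ge3+\frac1{16}$, the theorem follows as $T\to\infty$.
\end{proof}

\section{Upper bounds on fairness and distortion}\label{sec:upper}

We begin with the standard inequalities of the biased metric framework \cite{abeps,mw,cr,crww,crtw}, and include their short proofs.

Fix a consistent metric, a chosen alternative $c$, and an alternative $z$ to compare it with. If $d(c,z)=0$, the two have the same costs. We therefore assume that $d(c,z)>0$, and scale so that $d(c,z)=1$. Probabilities and expectations refer to a uniformly random agent. Define
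\[
x_a=\min\{d(a,z),1\},\qquad \Delta(v)=2d(v,z),\qquad G(v)=\min\{x_b: c\succeq_v b\},
\]
and let $M=\E[\Delta]=2\phi(z)/N$. For $s\in[0,1)$, the set $I_s=\{a:x_a\le s\}$ contains $z$ but not $c$. Put
\[
\ell(s)=\min_{a\in I_s}w(a,c).
\]
On a $P$-bounded instance, $\ell(s)\le w(z,c)\le P$.

\begin{lemma}\label{lem:costs}
The following hold.
\begin{enumerate}
\item[(a)] If $a\succeq_v b$, then $\Delta(v)\ge x_a-x_b$.
\item[(b)] For all alternatives $a,y$ and every agent $v$,
\[
\Delta(v)\ge(x_a-x_y)_+\one[a\succeq_v y]+x_y\one[y\succeq_v z].
\]
Hence $M\ge w(a,y)(x_a-x_y)_++w(y,z)\,x_y$.
\item[(c)] For every agent $v$, we have $d(v,c)\le d(v,z)+G(v)$.
\item[(d)] If $\int_0^1\ell(s)\,ds\le\nu M$, then $\phi(c)\le(1+2\nu)\phi(z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $d(a,z)\le d(v,a)+d(v,z)\le d(v,b)+d(v,z)\le d(b,z)+\Delta(v)$. Truncating both distances at $1$ preserves this inequality.

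(b) If both terms are positive, then $a\succeq_v z$ and their sum is $x_a$, so (a) applies. Otherwise, apply (a) to the positive term, if there is one.

(c) If $c\succeq_v b$, then $d(v,c)\le d(v,b)\le d(v,z)+d(b,z)$. Also, $d(v,c)\le d(v,z)+1$.

(d) An agent with $G(v)>s$ prefers every member of $I_s$ to $c$. So $\Pr[G>s]\le\ell(s)$, and $\E[G]\le\int_0^1\ell$. Now sum (c) over the agents.
\end{proof}

\subsection{The fairness ratio of Copeland on bounded instances}

For $P=1$, the next theorem is the bound of $5$ from \cite{gkm}.

\begin{theorem}\label{thm:copeland}
For $\frac12<P\le1$, Copeland has fairness ratio at most $1+4P$ on $P$-bounded instances.
\end{theorem}

\begin{proof}
Let $c$ be the Copeland winner, take $y$ as in \eqref{eq:king}, and put $\gamma=x_y$. View the population as a unit interval cut into $N$ equal pieces. For a nonnegative function $X$ on it, let $\tp_\kappa(X)$ be the largest integral of $X$ over a set of mass $\kappa$. Equivalently,
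\[
\tp_\kappa(X)=\int_0^\infty\min\{\kappa,\Pr[X>s]\}\,ds .
\]
This is subadditive in $X$, and concave and non-decreasing in $\kappa$. For $\kappa=k/N$ we have $\phi_k(z)=\frac N2\tp_\kappa(\Delta)$. By Lemma \ref{lem:costs}(c), it suffices to show that $\tp_\kappa(G)\le2P\,\tp_\kappa(\Delta)$.

Let $Z$, $A$ and $B$ be the sets of agents with $c\succ_v z$, $c\succeq_v y$ and $y\succeq_v z$ respectively. Their masses are at least $1-P$, $\frac12$ and $\frac12$. We have $G=0$ on $Z$, $G\le\gamma$ on $A$, and $G\le1$ everywhere. So
\[
\tp_\kappa(G)\le h(\kappa):=\gamma\min\{\kappa,P\}+(1-\gamma)\min\{\kappa,\tfrac12\}.
\]
The function $h$ vanishes at $0$, is linear on $[0,\frac12]$ and on $[\frac12,P]$, and is constant afterwards. It is therefore enough to prove $h(\kappa)\le2P\,\tp_\kappa(\Delta)$ at $\kappa=P$ and $\kappa=\frac12$.

Choose $Z'\subseteq Z$ of mass $1-P$. Then choose $A'\subseteq A\setminus Z'$ and $B'\subseteq B\setminus Z'$, each of mass $P-\frac12$. By Lemma \ref{lem:costs}(a) and (b), we have $\Delta\ge1$ on $Z'$, and $\Delta\ge(1-\gamma)\one_{A'}+\gamma\one_{B'}$ elsewhere.

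\textit{Case $\kappa=P$.} The set $Z'\cup A'\cup B'$ has mass at most $P$. The integral of $\Delta$ over it is at least $(1-P)+(P-\frac12)=\frac12$. So $2P\,\tp_P(\Delta)\ge P\ge h(P)$.

\textit{Case $\kappa=\frac12$.} Both $Z'\cup A'$ and $Z'\cup B'$ have mass $\frac12$. Over one of them, the integral of $\Delta$ is at least $(1-P)+\frac12(P-\frac12)=\frac{3-2P}4$. So
\[
2P\,\tp_{1/2}(\Delta)\ge\tfrac12P(3-2P)=\tfrac12+\tfrac12(2P-1)(1-P)\ge\tfrac12=h(\tfrac12).\qedhere
\]
\end{proof}

\subsection{Beating Copeland beyond three quarters}

The Copeland winner is at risk when a group of alternatives beats it by a landslide and is itself beaten only narrowly. A rule that knows the weights can detect this. An ordinal-margin rule cannot tell where narrow wins end and landslides begin, so our rule tries every possible boundary in turn. It has to do so without drifting far from the Copeland winner, since Example \ref{ex:ten} shows that following a long chain of heavy edges can be costly.

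\subsubsection{The Sweep rule}

For $\delta\in[0,\frac12)$, define
\[
B_\delta(a)=\{b: q(b,a)\le\delta\},\qquad B^2_\delta(a)=\bigcup_{b\in B_\delta(a)}B_\delta(b).
\]
Thus $B_\delta(a)$ consists of $a$ and the alternatives that beat it with weight at least $1-\delta$, and $B_\delta(a)\subseteq B^2_\delta(a)$. A \emph{level} is a number below $\frac12$ that is the length of some edge.

\begin{definition}
An alternative $b\ne a$ \emph{absorbs} $a$ at level $\delta$ if $B_\delta^2(b)\subseteq B_\delta(a)$.
\end{definition}

\begin{itemize}
\item \textbf{Sweep}: Start with the Copeland winner as the incumbent. Go through the levels in decreasing order, that is, from the narrowest majority to the largest. At each level, as long as some alternative absorbs the incumbent at that level, make it the new incumbent. Return the final incumbent.
\end{itemize}

The sets $B_\delta(a)$ at successive levels are determined by the order of the weights, so Sweep is an ordinal-margin rule. If $b$ absorbs $a$ at level $\delta$, then $q(b,a)\le\delta<\frac12$. Hence $a\notin B_\delta(b)$, and $B_\delta(b)\subsetneq B_\delta(a)$. There are therefore fewer than $|\C|$ replacements at each level, and Sweep runs in polynomial time.

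\begin{lemma}\label{lem:sweep}
Let $u$ be the Copeland winner and $c$ the output of Sweep.
\begin{enumerate}
\item[(a)] There is a $\delta\in[0,\frac12)$ with $B_\delta(c)\subseteq B_\delta(u)$.
\item[(b)] For every $\eta\in[0,\frac14)$ and every alternative $z$, we have $B^2_{2\eta}(z)\not\subseteq B_\eta(c)\setminus\{c\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u=u_0,u_1,\dots,u_r=c$ be the successive incumbents, where $u_j$ absorbs $u_{j-1}$ at level $\delta_j$. Then $\delta_1\ge\dots\ge\delta_r$. We claim that
\begin{equation}\label{eq:nested}
B_{\delta_j}(c)\subseteq B_{\delta_j}(u_{j-1})\qquad\text{for }1\le j\le r .
\end{equation}
Use downward induction on $j$. First, $c\in B_{\delta_j}(u_j)$. This is trivial for $j=r$, and for $j<r$ it follows from \eqref{eq:nested} for $j+1$, since $\delta_{j+1}\le\delta_j$. Hence $B_{\delta_j}(c)\subseteq B^2_{\delta_j}(u_j)\subseteq B_{\delta_j}(u_{j-1})$, as claimed.

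(a) Take $\delta=\delta_1$ if $r\ge1$, and $\delta=0$ otherwise.

(b) Suppose that $B^2_{2\eta}(z)\subseteq B_\eta(c)\setminus\{c\}$. Then $z\ne c$, and $q(z,c)\le\eta$ is a level. Let $\theta$ be the largest level that is at most $2\eta$. Since $2\eta<\frac12$, we have $B_\theta(a)=B_{2\eta}(a)$ for all $a$. Let $u_i$ be the incumbent when Sweep finishes level $\theta$. We show that
\begin{equation}\label{eq:double}
B_\eta(c)\subseteq B_{2\eta}(u_i).
\end{equation}
This is clear if $i=r$. Otherwise $\delta_{i+1}<\theta\le2\eta$, and there are two cases.
\begin{itemize}
\item If $\delta_{i+1}\ge\eta$, then \eqref{eq:nested} gives $B_\eta(c)\subseteq B_{\delta_{i+1}}(c)\subseteq B_{\delta_{i+1}}(u_i)\subseteq B_{2\eta}(u_i)$.
\item If $\delta_{i+1}<\eta$, then \eqref{eq:nested} gives $q(c,u_i)<\eta$, and \eqref{eq:double} follows from \eqref{eq:triangle}.
\end{itemize}
By \eqref{eq:double}, $B_\theta^2(z)\subseteq B_\theta(u_i)$. Nothing absorbs $u_i$ at level $\theta$, so $z=u_i$. But then \eqref{eq:double} gives $c\in B_{2\eta}(z)\subseteq B_{2\eta}^2(z)$, a contradiction.
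\end{proof}

\subsubsection{Distortion of Sweep}

From now on, $c$ is the output of Sweep. We split $\ell$ at height $\frac34$. Lemma \ref{lem:sweep}(a) controls the lower part, and Lemma \ref{lem:sweep}(b) controls the upper part.

\begin{lemma}\label{lem:low}
$\int_0^1\min\{\ell(s),\frac34\}\,ds\le\frac32M$.
\end{lemma}

\begin{proof}
Take $u$ and $\delta$ from Lemma \ref{lem:sweep}(a). Since $c\in B_\delta(u)$, we have $w(c,u)\ge1-\delta>\frac12$. If $z=u$, then $\ell\le w(z,c)<\frac12$ and $M\ge w(c,z)>\frac12$, so we are done.

Otherwise, take $y\ne u$ as in \eqref{eq:king}. Then $q(y,u)\ge\frac12$, so $y\notin B_\delta(u)$, and hence $y\notin B_\delta(c)$. This means that $y\ne c$ and $w(c,y)>\delta$.

Put $\gamma=\min\{x_y,x_u\}$, $\beta=x_u-\gamma$ and $\alpha=1-x_u$. For $s\in[\gamma,x_u)$ we have $y\in I_s$, so $\ell(s)\le1-\delta$. For $s\in[x_u,1)$ we have $u\in I_s$, so $u\ne c$ and $\ell(s)\le\delta$. Thus
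\begin{equation}\label{eq:lowupper}
\int_0^1\min\{\ell(s),\tfrac34\}\,ds\le\tfrac34\gamma+\min\{\tfrac34,1-\delta\}\,\beta+\delta\alpha .
\end{equation}

We use two lower bounds on $M$. Lemma \ref{lem:costs}(b) with $a=c$ gives $M\ge\delta(1-x_y)+\frac12x_y$. Since $x_y\ge\gamma$ and $\delta<\frac12$,
\begin{equation}\label{eq:M1}
M\ge\tfrac12\gamma+\delta\beta+\delta\alpha .
\end{equation}
Next, every agent satisfies
\[
\Delta(v)\ge\gamma\one[y\succeq_v z]+\beta\one[u\succeq_v y]+\alpha\one[c\succeq_v u\succeq_v y].
\]
If the last indicator is zero, this follows from Lemma \ref{lem:costs}(b) with $a=u$. If it is one, Lemma \ref{lem:costs}(a) gives $\Delta(v)\ge1-\gamma=\alpha+\beta$, and it gives $\Delta(v)\ge1$ when $y\succeq_v z$ as well. Since $\Pr[c\succeq_v u\succeq_v y]\ge\frac12-\delta$, we obtain
\begin{equation}\label{eq:M2}
M\ge\tfrac12\gamma+\tfrac12\beta+(\tfrac12-\delta)\alpha .
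\end{equation}

For $t\in[0,1]$, add $t$ times \eqref{eq:M1} to $1-t$ times \eqref{eq:M2}. This gives $M\ge\frac12\gamma+m_1\beta+m_2\alpha$, where
\[
m_1=\tfrac12-t(\tfrac12-\delta),\qquad m_2=\tfrac12-\delta+t(2\delta-\tfrac12).
\]
By \eqref{eq:lowupper}, it remains to find $t$ with $m_1\ge\min\{\frac12,\frac23(1-\delta)\}$ and $m_2\ge\frac23\delta$. For $\delta\le\frac3{10}$, take $t=0$. For $\delta\ge\frac25$, take $t=1$. In between, take $t=\frac{4\delta-1}{3-6\delta}\in[0,1]$. Then $m_1=\frac23(1-\delta)$, and
\[
m_2-\tfrac23\delta=\frac{2(3\delta-1)^2}{3(1-2\delta)}\ge0.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:high}
On a $P$-bounded instance with $P\ge\frac34$,
\[
\int_0^1\big(\ell(s)-\tfrac34\big)_+\,ds\le\frac M2\min\big\{\tfrac12,\ \ln(4P-2)\big\}.
\]
\end{lemma}

\begin{proof}
Suppose that $\ell(s)>\frac34$, and put $\eta=1-\ell(s)<\frac14$. Then $I_s\subseteq B_\eta(c)\setminus\{c\}$. By Lemma \ref{lem:sweep}(b), there are alternatives $a\notin I_s$ and $y$ with $q(a,y)\le2\eta$ and $q(y,z)\le2\eta$. We use this path in two ways.

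First, \eqref{eq:triangle} gives $w(a,z)\ge1-4\eta=4\ell(s)-3$. Every agent with $a\succeq_v z$ has $\Delta(v)\ge x_a>s$. So $(\ell(s)-\frac34)_+\le\frac14\Pr[\Delta>s]$ for all $s$, and the integral is at most $M/4$.

Second, Lemma \ref{lem:costs}(b) gives $M\ge(1-2\eta)x_a\ge(2\ell(s)-1)s$. For $t\ge\frac34$, the set $\{s:\ell(s)>t\}$ therefore has measure at most $M/(2t-1)$. It is empty for $t\ge P$. So the integral is at most
\[
\int_{3/4}^P\frac{M}{2t-1}\,dt=\frac M2\ln(4P-2).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:sweep}
For $\frac34\le P\le1$, Sweep has distortion at most $4+\min\{\frac12,\ln(4P-2)\}$ on $P$-bounded instances. This is less than $1+4P$ whenever $P>\frac34$.
\end{theorem}

\begin{proof}
Add Lemmas \ref{lem:low} and \ref{lem:high}, and apply Lemma \ref{lem:costs}(d). For $P>\frac34$, we have $\ln(4P-2)<4P-3$.
\end{proof}

\subsection{Comparing the three classes}

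Unlike their order, the sizes of the margins help for every $P$. This is the argument of Munagala and Wang \cite{mw}, with their threshold tuned to $P$.

\begin{proposition}\label{prop:weighted}
For $\frac12<P\le1$, we have $\DW(P)\le1+P+\sqrt{P^2+4P}<1+4P$.
\end{proposition}

\begin{proof}
Let $\nu=\frac12\big(P+\sqrt{P^2+4P}\big)>1$ and $\lambda=\nu/(1+\nu)$. Then $P=\nu\lambda$ and $\lambda=\nu(1-\lambda)$. Since $\lambda\in[\frac12,1]$, \cite[Lemma 3.2]{mw} gives an alternative $c$ with the following property: for every $z\ne c$ there is $y\ne c$, possibly $y=z$, with $w(c,y)\ge1-\lambda$ and $w(y,z)\ge\lambda$. Choose such a $c$. By Lemma \ref{lem:costs}(b),
\[
\int_0^1\ell(s)\,ds\le Px_y+\lambda(1-x_y)=\nu\big(\lambda x_y+(1-\lambda)(1-x_y)\big)\le\nu M .
\]
The distortion is thus at most $1+2\nu$. Finally, $P^2+4P<9P^2$ for $P>\frac12$.
\end{proof}

\begin{corollary}\label{cor:main}
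For $\frac12<P\le1$, we have $\DT(P)=1+4P$. Moreover:
\begin{enumerate}
\item[(a)] If $P\le\frac34$, then $\DW(P)<\DO(P)=\DT(P)$. The optimal fairness ratio of deterministic ordinal-margin rules on $P$-bounded instances is also $1+4P$.
\item[(b)] If $P>\frac34$, then $\DW(P)<4\le\DO(P)<\DT(P)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The value of $\DT(P)$ comes from Proposition \ref{prop:tournament} and Theorem \ref{thm:copeland}. Part (a) follows from Theorems \ref{thm:det} and \ref{thm:copeland} and Proposition \ref{prop:weighted}. Part (b) follows from Theorems \ref{thm:det} and \ref{thm:sweep}, together with the bound $\DW(1)\le3.9312$ of \cite[Theorem 1.1]{crtw}.
\end{proof}

The lower bound of Section \ref{sec:lower} stops growing at $P=\frac34$, because two consecutive edges heavier than that force a majority between their outer endpoints, which the rule can see. We expect that no other construction does better.

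\begin{conjecture}\label{conj:four}
For all $\frac12<P\le1$, we have $\DO(P)=\min\{1+4P,\,4\}$.
\end{conjecture}

\section{Conclusions}

A rule that only compares margins cannot match the worst-case distortion of the best rules that use their sizes, whether the rules are deterministic or randomized. Among deterministic rules of this kind, Copeland is optimal in both distortion and fairness ratio when majorities are capped at any $P\in(\frac12,\frac34]$, and it is not optimal in distortion for any larger cap.

Besides Conjecture \ref{conj:four}, two questions remain. The optimal distortion of randomized ordinal-margin rules lies between $3+\frac1{16}$ and the value $4$ attained in \cite{fl}. Also, Theorem \ref{thm:sweep} concerns only the sum of costs, and we do not know whether $\frac34$ is the threshold for the fairness ratio as well.

\begin{thebibliography}{99}

\bibitem{abeps} E.~Anshelevich, O.~Bhardwaj, E.~Elkind, J.~Postl and P.~Skowron. Approximating optimal social choice under metric preferences. \emph{Artificial Intelligence} 264:27--51, 2018.

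\bibitem{cr} M.~Charikar and P.~Ramakrishnan. Metric distortion bounds for randomized social choice. \emph{SODA}, 2022. arXiv:2111.03694.

\bibitem{crtw} M.~Charikar, P.~Ramakrishnan, Z.~Tan and K.~Wang. Metric distortion for tournament voting and beyond. \emph{EC}, 2025. arXiv:2505.13630.

\bibitem{crww} M.~Charikar, P.~Ramakrishnan, K.~Wang and H.~Wu. Breaking the metric voting distortion barrier. \emph{Journal of the ACM}, 2024. arXiv:2306.17838.

\bibitem{fl} F.~Frank and P.~Lederer. The metric distortion of randomized social choice functions: C1 maximal lottery rules and simulations. arXiv:2403.18340, 2024.

\bibitem{ghs} V.~Gkatzelis, D.~Halpern and N.~Shah. Resolving the optimal metric distortion conjecture. \emph{FOCS}, 2020.

\bibitem{ghk} A.~Goel, R.~Hulett and A.~K.~Krishnaswamy. Relating metric distortion and fairness of social choice rules. arXiv:1810.01092, 2018.

\bibitem{gkm} A.~Goel, A.~K.~Krishnaswamy and K.~Munagala. Metric distortion of social choice rules: Lower bounds and fairness properties. \emph{EC}, 2017. arXiv:1612.02912.

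\bibitem{holliday} W.~H.~Holliday. An impossibility theorem concerning positive involvement in voting. \emph{Economics Letters} 236:111589, 2024.

\bibitem{hp} W.~H.~Holliday and E.~Pacuit. Axioms for defeat in democratic elections. arXiv:2008.08451, 2020.

\bibitem{kempe} D.~Kempe. An analysis framework for metric voting based on LP duality. \emph{AAAI}, 2020. arXiv:1911.07162.

\bibitem{lw} J.~Lin and C.~Wang. Improved metric distortion bounds for deterministic weighted-tournament voting rules. arXiv:2608.15247, 2026.

\bibitem{mcgarvey} D.~C.~McGarvey. A theorem on the construction of voting paradoxes. \emph{Econometrica} 21(4):608--610, 1953.

\bibitem{miller} N.~R.~Miller. A new solution set for tournaments and majority voting. \emph{American Journal of Political Science} 24(1):68--96, 1980.

\bibitem{mw} K.~Munagala and K.~Wang. Improved metric distortion for deterministic social choice rules. \emph{EC}, 2019. arXiv:1905.01401.

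\end{thebibliography}

\end{document}
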